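# The Limits of ModelMix: Gaussian Noise Is Optimal in Every Norm after Logarithmically Many Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

ModelMix, proposed by Xiao, Wan and Devadas, improves the privacy parameters of DP-SGD by moving each iterate at random inside an *envelope* of training trajectories. We determine how much any randomization of this kind can gain over Gaussian noise.

The envelope may be the unit ball of any norm. Each iteration may apply any randomized map to the clipped gradient sum and the published history, and privacy is accounted by composition. Suppose the output has $N$ coordinates and aggregates gradients over $m$ iterations. At equal privacy, the largest factor by which such a scheme can reduce the error of Gaussian noise is

$$\Theta\Big(1+\sqrt{\log(N+1)/m}\Big).$$

For large noise multipliers and $m\gg\log N$, the factor is $1+o(1)$ at equal Rényi privacy. In the limit of many iterations, the largest gain of ModelMix's own noise is the square root of the displayed quantity. The main tool is a non-asymptotic Cramér–Rao inequality for arbitrary norms, which needs no log-concavity, smoothness or unbiasedness.

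## 1. Introduction

Differentially private stochastic gradient descent (DP-SGD) [2] protects training samples by clipping their gradients and adding Gaussian noise in every iteration. The noise costs accuracy, so it is natural to look for cheaper randomness.

Xiao, Wan and Devadas [1] start from the observation that many trajectories lead to a good model. Their algorithm, ModelMix, replaces the current iterate by a random coordinate-wise mixture of the last two, kept at least $\tau$ apart. Given the history, this adds uniform noise on a box. In their analysis $\epsilon$ falls roughly like $\tau^{-1/2}$, even against a white-box adversary who sees every iterate. They obtain further improvements from $\ell_\infty$ truncation of the gradients, and suggest treating other training randomness in the same way.

Mixing also moves the iterates. If this movement is charged by its variance, the Cramér–Rao inequality favors Gaussian noise. That objection misses the point of the proposal, since movement inside the envelope is meant to be harmless whatever its variance. For some envelopes non-Gaussian noise does win. A unit cube in $\mathbb R^d$ holds smooth bounded noise of constant variance per coordinate, while Gaussian noise fits only at variance $O(1/\log d)$.

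This leaves two questions. First, *over all envelopes and all ways to randomize an iteration, how large can the gain over Gaussian noise be?* Second, *how much of it remains when the noise of many iterations accumulates in one model?*

### 1.1. Our Strategy and Results

We compare a private run with what a noiseless optimizer would output on the same gradients. The distance is measured in the norm whose unit ball is the envelope. Let $N$ be the dimension of the output, let $m$ be the number of iterations over which it is spread (Definition 2.3), and put

$$\Lambda=1+\sqrt{\log(N+1)/m}.$$

(a) **A lower bound for every envelope.** No white-box scheme accounted by composition improves on Gaussian noise by more than $O(\Lambda)$ (Theorem 3.2 and Corollary 3.1). This holds for every norm and every clipping set. The scheme may be adaptive, biased and non-additive. After $\log N$ iterations, only a constant gain is left.

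(b) **The sharp constant.** At equal Rényi privacy, the gain tends to one as the noise multiplier and $m/\log(N+1)$ grow (Theorem 3.3). The rate is explicit and does not depend on the norm or the clipping set.

(c) **Matching examples.** Bounded noise attains the gain $\Omega(\Lambda)$ for all $N$ and $m$ (Theorem 4.1). The largest gain of the uniform-plus-Gaussian noise of ModelMix is $\Theta(\sqrt\Lambda)$ (Theorem 4.2).

Section 2 sets up the model. Section 3 states the lower bounds, Section 4 gives the examples, and Section 5 discusses their scope. Proofs are in the appendices.

### 1.2. Related Works

**Optimality of Gaussian Noise.** For mean squared error, Gaussian noise is asymptotically optimal among additive mechanisms in high dimension [6, 7]. Edmonds, Nikolov and Ullman [4] and Nikolov and Tang [5] treat general sensitivity sets. The latter prove optimality among unbiased mechanisms for $\ell_p$ error, $p\ge2$, up to a factor $O(\sqrt{\min\{p,\log 2d\}\log(1/\delta)})$. We borrow their step from indistinguishability to a covariance bound. Covariance alone does not control a general norm, and it cannot recover the logarithm in the Gaussian $\ell_\infty$ error.

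The local asymptotic minimax theorem [10, Chapter 8] covers every norm, but in fixed dimension and for smooth models. Theorem 3.3 is a counterpart that needs only $m\gg\log N$. To our knowledge, no earlier privacy lower bound matches Gaussian noise in all norms up to a dimension-free factor.

**Non-Gaussian Noise.** Fisher information governs optimal scalar noise at small sensitivity [8]. Dagan and Kur [9] showed that smooth bounded noise removes the logarithmic factor from the $\ell_\infty$ error. Our matching example uses their idea.

**Gaussian Comparison.** Bizeul and Klartag [13] use Eldan's stochastic localization [11] to bound norms of isotropic log-concave vectors from below. With recent estimates of Chen–Klartag and Letwin, their loss is $O(\sqrt{\log d})$ [14, Theorem 1.2]. The Itô argument in Appendix A follows [13, Proposition 3.2]. Running the localizations of independent summands side by side is due to Eldan, Mikulincer and Zhai [12]. Our distributions need not be log-concave, and their individual covariance processes may be degenerate.

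## 2. Preliminaries

Throughout, $c$ and $C$ are positive universal constants, $L=\log(1/\delta)$, $|\cdot|$ is the Euclidean norm, and $\zeta$ is a standard Gaussian vector.

**Differential Privacy.** Two laws $P,Q$ are *$(\epsilon,\delta)$-indistinguishable* if $P(E)\le e^\epsilon Q(E)+\delta$ for all events $E$, and likewise with $P$ and $Q$ exchanged. We write $\mathsf{TV}$ for total variation distance and $\mathsf D_\alpha$ for Rényi divergence [3]. Thus $\chi^2=e^{\mathsf D_2}-1$.

**White-Box Schemes.** Clipped per-sample gradients lie in a compact symmetric set $\mathcal S$ that spans $\mathbb R^d$. Standard clipping gives the Euclidean unit ball. Algorithm 2 of [1] gives its intersection with a cube. Let $g_k$ be the sum of the clipped gradients in the $k$-th minibatch.

**Definition 2.1 (White-Box Scheme).** A scheme is a sequence of probability kernels $K_1,\dots,K_T$. On input $g_k\in\mathbb R^d$, iteration $k$ publishes $Y_k\sim K_k(g_k,Y_{<k})$. The transcript is $Y=(Y_1,\dots,Y_T)$.

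DP-SGD and ModelMix are such schemes. So are variants with other weight distributions, longer memory, or envelopes chosen from the history.

**Definition 2.2 (Certified Privacy).** A scheme is *$(\epsilon,\delta)$-certified* at sampling rate $q$ if, for every $k$, history $h$, input $g$ and $v\in\mathcal S$, the laws

$$P=K_k(g,h),\qquad Q=(1-q)P+qK_k(g+v,h) \tag{1}$$

have $(\epsilon,\delta)$-indistinguishable $T$-fold products.

An accountant that bounds the pairs (1) uniformly and composes $T$ times establishes this property. The Rényi accountant of [1, Theorem 4.1] has this form. For additive noise with a fixed law, the property is also necessary for privacy of the transcript: compare the empty dataset with a single sample of constant gradient $v$.

**Envelopes and Error.** A *statistic* is a surjective linear map $B(g)=\sum_kB_kg_k\in\mathbb R^N$. Given a norm on $\mathbb R^N$, the error of a scheme is

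$$\mathsf{Err}=\inf_{\hat B}\ \sup_{g_1,\dots,g_T}\ \mathbb E\|\hat B(Y)-B(g)\|,$$

so arbitrary post-processing is allowed. For $V\succeq0$, put $\ell(V)=\mathbb E\|V^{1/2}\zeta\|$. By Jensen's inequality, $\ell$ is nondecreasing in the semidefinite order.

Call $\Sigma_1,\dots,\Sigma_T$ *feasible* if $\Sigma_k\succeq vv^\top$ for all $k$ and all $v\in\mathcal S$. Adding noise $\mathcal N(0,\sigma^2\Sigma_k)$ is then at least as private as standard DP-SGD with noise multiplier $\sigma$. Our benchmark is its error $\sigma\mathsf G$, where

$$\mathsf G=\inf_{\Sigma\text{ feasible}}\ \ell\Big(\sum_kB_k\Sigma_kB_k^\top\Big).$$

For Euclidean clipping the infimum is attained at $\Sigma_k=I$, which is ordinary DP-SGD.

**Definition 2.3 (Spread).** The statistic has *spread $m$* in either of the following cases.

1. The integer $m$ divides $T$, and $B_k$ is constant on consecutive blocks of $m$ iterations.
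2. $\mathcal S$ is the Euclidean unit ball, and $B_kB_k^\top\preceq\frac1m\sum_jB_jB_j^\top$ for all $k$.

**Example 2.1.** Every statistic has spread 1. With a constant step size $\eta$, the sequence of checkpoints taken every $m$ iterations has spread $m$ and $N=dT/m$. The final model has spread $T$ and $N=d$.

For least squares with a public Hessian $0\preceq H\preceq\beta I$ and $\eta\beta\le1$, write $g_k=Hw_{k-1}-b_k$ and regard $b_k$ as the input. Started at zero, noiseless descent ends at $\eta\sum_k(I-\eta H)^{T-k}b_k$. Under Euclidean clipping this statistic has spread $\sum_{j=0}^{T-1}(1-\eta\beta)^{2j}\ge\frac18\min\{T,1/(\eta\beta)\}$.

**Tools.** The lower bounds use two standard results.

**Theorem 2.1 (Filtering Equation [15, Chapter 8]; see also [13, Section 2]).** *Let $X$ have a finite fourth moment, let $W$ be an independent Brownian motion, and put $\Theta_t=tX+W_t$. The law of $X$ given $(\Theta_s)_{s\le t}$ depends only on $\Theta_t$. Its mean $a_t$ and covariance $A_t$ are continuous in $t$. They satisfy $da_t=A_t\,d\widetilde W_t$, where $\widetilde W$ is a Brownian motion in the filtration of $\Theta$. Moreover, $a_t\to X$ in $L^2$.*

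**Theorem 2.2 (Lieb–Tropp [16, Corollary 3.3]).** *For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $R$,*

$$\mathbb E\operatorname{tr}e^{H+R}\le\operatorname{tr}\exp\big(H+\log\mathbb Ee^R\big).$$

## 3. Lower Bounds for Trajectory Envelopes

### 3.1. Intuition

Draw the inputs $g_k$ independently from a wide prior. Given the transcript they remain independent, however adaptive the scheme is. The error is therefore a shifted sum of independent vectors.

Privacy forces each of these vectors to have some variance in each sensitive direction, with constant probability. This stays true while we gradually reveal the vectors through additional Gaussian observations. Revealing them produces a continuous martingale that ends at the error.

One summand may move in only a few directions at a given time. Once about $\log N$ summands move together, matrix concentration applies to their combined covariance. The martingale then spreads at least as fast as a fixed Gaussian process, and this can be seen in every norm.

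### 3.2. A Cramér–Rao Inequality for Arbitrary Norms

Let $X_1,\dots,X_T\in\mathbb R^d$ have finite fourth moments and be conditionally independent given a random element $Y$. Let $M_k$ be $N\times d$ matrices with

$$\sum_kM_kM_k^\top=I,\qquad M_kM_k^\top\preceq I/m. \tag{2}$$

Using fresh independent Brownian motions $W_k$, put

$$\Theta_{k,t}=tX_k+W_{k,t},\qquad A_{k,t}=\operatorname{Cov}(X_k\mid Y,\Theta_{k,t}).$$

Fix $\gamma\in(0,1]$. Let $f(x)=x/(1+\gamma x)$, and let $\rho(t)=(1+t)^{-2}$, a probability density on $[0,\infty)$. Define the truncated covariances and their averages by

$$F_{k,t}=f\big((1+t)A_{k,t}\big),\qquad \bar F_k=\int_0^\infty\mathbb EF_{k,t}\,\rho(t)\,dt,\qquad \Phi=\sum_kM_k\bar F_kM_k^\top.$$

**Theorem 3.1 (Gaussian Comparison).** *For every norm, every measurable function $z$ and every integer $r\ge1$,*

$$\sqrt r\ \mathbb E\Big\|\sum_kM_kX_k-z(Y)\Big\|\ \ge\ \sqrt{1-\frac\gamma2}\ \frac{\ell(\Phi)^2}{\ell(I)}-\sqrt{\frac{\log(N+1)}{\gamma^3mr}}\ \ell(I).$$

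*Proof.* See Appendix A. ∎

Only the expectations of the truncated covariances appear on the right. These are quantities that privacy controls.

### 3.3. Limits on the Utility-Privacy Tradeoff

In this subsection the norm and the clipping set are arbitrary, and the statistic has spread $m$.

**Theorem 3.2 (Lower Bound for Every Envelope).** *Let $0<\theta\le1/4$. Suppose that $\mathsf{TV}(K_k(g+v,h),K_k(g,h))\le\theta$ for all $k,h,g$ and $v\in\mathcal S$. Then*

$$\mathsf{Err}\ge\frac{c\,\mathsf G}{\theta\Lambda}.$$

*Proof.* See Appendix B. ∎

**Corollary 3.1.** *Suppose that $L\ge2$, that $\sqrt\delta\le\epsilon\le L\le T$, and that $\sigma_*:=q\sqrt{TL}/\epsilon\ge C$. Then every $(\epsilon,\delta)$-certified scheme satisfies*

$$\mathsf{Err}\ge c\,\sigma_*\mathsf G/\Lambda.$$

*Proof.* See Appendix C. ∎

Gaussian noise reaches this privacy level with multiplier $2\sigma_*$ when $q=1$, and with multiplier $O(\sigma_*)$ when $\epsilon\le cq^2T$ [2, Theorem 1]. In these regimes it is optimal up to $O(\Lambda)$. In particular, take the final model and $T\ge\log d$. Within the range of the corollary, lowering $\epsilon$ by some factor raises the smallest possible error by the same factor, up to constants, in every norm.

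Theorem 3.2 also applies to a single release, with $T=m=1$ and $\theta=\epsilon+\delta$. For $\delta\le\epsilon\le1/8$, it shows that correlated Gaussian noise is optimal among additive mechanisms within $O(\sqrt{L\log(d+1)})$. This extends the known $\ell_\infty$ guarantee [4, 5] to all norms.

We next identify the leading constant.

**Theorem 3.3 (Sharp Optimality of Gaussian Noise).** *Let $\sigma\ge1$. Suppose that $\mathsf D_2(K_k(g+v,h)\,\|\,K_k(g,h))\le\sigma^{-2}$ for all $k,h,g$ and $v\in\mathcal S$. Then*

$$\mathsf{Err}\ge\left(1-\frac{\log(2e\sigma^2)}{2\sigma^2}-3\Big(\frac{\log(N+1)}{m}\Big)^{1/5}\right)\sigma\mathsf G.$$

*Proof.* See Appendix B. ∎

The hypothesis says that each iteration is as private at order two as Gaussian noise with multiplier $\sigma$. Subsampling multiplies both $\chi^2$ divergences by $q^2$, so the comparison is the same at every sampling rate.

**Remark 3.1 (Other Rényi Orders).** Suppose that the pairs (1) satisfy $\mathsf D_\alpha\le\epsilon_0$ in both directions, for an integer $\alpha\ge2$. Appendix C shows that the divergence bound in Theorem 3.3 then holds with

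$$\sigma^{-2}=\frac{2\,(e^{(\alpha-1)\epsilon_0}-1)}{q^2(\alpha-1)^2}.$$

As $\alpha\to\infty$ and $\alpha\epsilon_0\to0$, this becomes the usual Gaussian calibration $\epsilon_0\sim\alpha q^2/(2\sigma^2)$.

## 4. Achievable Amplification

### 4.1. Calibration and a Matching Example

In this section $\mathcal S$ is the Euclidean unit ball and $q=1$. Call a density $p$ on $\mathbb R$ *normalized* if $\sqrt p$ is continuously differentiable and its Fisher information is one. Let $\mu_0$ be the largest $\mu$ for which $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ are $(\epsilon,\delta)$-indistinguishable. The following standard fact says that all normalized noises have the same limiting privacy.

**Lemma 4.1.** *Fix $d,\epsilon,\delta$ and a normalized density $p$. Consider $Y_k=g_k+(\sqrt T/\mu)\Delta_k$, where all coordinates of all $\Delta_k$ are independent with density $p$. For all large $T$, this scheme is $(\epsilon,\delta)$-certified if $\mu<\mu_0$, and it is not if $\mu>\mu_0$.*

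The *window statistic* is $g_1+\dots+g_m$, with $d=N$ and the $\ell_\infty$ norm. It has spread $m$.

**Theorem 4.1 (Tightness).** *Fix integers $N,m\ge1$ and $0<\epsilon\le L$. For all large $T$, some $(\epsilon,\delta)$-certified scheme has $\mathsf{Err}\le C\sigma_*\mathsf G/\Lambda$ on the window statistic.*

*Proof.* See Appendix D for both statements. ∎

### 4.2. The Gain of ModelMix

Up to scale, the privacy analysis in [1] uses the coordinate noise $\zeta_1+\lambda U$. Here $U$ is uniform on $[-\frac12,\frac12]$, and $\lambda=\tau/(\eta\sigma)$ is the mixing width relative to the Gaussian noise. Let the $\Delta^\lambda_k$ have independent coordinates of this shape, rescaled to be normalized. By Lemma 4.1, their gain over Gaussian noise at equal limiting privacy is

$$\mathsf{Gain}(\lambda)=\frac{\mathsf G}{\mathbb E\|\sum_kB_k\Delta_k^\lambda\|}.$$

**Theorem 4.2 (Amplification from Uniform Mixing).** *For every $\lambda\ge0$, every norm and every statistic of spread $m$, we have $\mathsf{Gain}(\lambda)\le C\sqrt\Lambda$. On the window statistic, $\mathsf{Gain}(\Lambda)\ge c\sqrt\Lambda$.*

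*Proof.* See Appendix D. ∎

For the displacement in a single iteration, ModelMix can therefore gain a factor of order $(\log d)^{1/4}$. The best possible scheme gains order $(\log d)^{1/2}$. Both gains fall to a constant after $\log d$ iterations.

## 5. Conclusion and Prospects

Randomizing inside an envelope can beat Gaussian noise, and the largest possible gain is $\Theta(\Lambda)$. Other mixing weights, adaptive envelopes and other clipping sets cannot increase it.

Our bounds concern worst-case distance from the noiseless output. They do not determine the test accuracy of a particular network, and the constants in Theorem 3.2 are not optimized. The model excludes secret state shared across iterations, and Corollary 3.1 assumes equal per-iteration budgets. It would be interesting to treat budgets chosen adaptively, and to find the best exponent in Theorem 3.3.

## Appendix A. Proof of Theorem 3.1

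It suffices to treat $r=1$. For general $r$, take $r$ independent copies of $(X,Y)$ and use the matrices $M_k/\sqrt r$. This leaves $\Phi$ unchanged and replaces $m$ by $mr$. By the triangle inequality, the expected norm of the combined error is at most $\sqrt r$ times the original one.

Put $\kappa=1-\gamma/2$. In Steps 1–3 we condition on $Y$, so processes with different indices $k$ are independent.

**Step 1: a martingale ending at the error.** Let $a_{k,t}=\mathbb E[X_k\mid Y,\Theta_{k,t}]$ and $Z_t=\sum_kM_ka_{k,t}-z(Y)$. By Theorem 2.1, $Z$ is a continuous martingale that converges in $L^2$ to $\sum_kM_kX_k-z(Y)$. Its quadratic variation has density

$$\Gamma_t=\sum_kM_kA_{k,t}^2M_k^\top.$$

Put $R_{k,t}=M_kF_{k,t}^2M_k^\top$ and $R_t=\sum_kR_{k,t}$. The matrix $F_{k,t}$ commutes with $A_{k,t}$, and $0\le f(x)\le\min\{x,1/\gamma\}$ for $x\ge0$. Hence

$$\Gamma_t\succeq\rho(t)R_t,\qquad 0\preceq R_{k,t}\preceq\frac{I}{\gamma^2m}.$$

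**Step 2: matrix concentration.** Let $D_t=\mathbb E[R_t\mid Y]$, which is continuous in $t$ by bounded convergence. Let $\xi_t$ be the positive part of the largest eigenvalue of $\kappa D_t-R_t$. Then

$$\Gamma_t+\rho(t)\xi_tI\succeq\kappa\rho(t)D_t. \tag{3}$$

Set $\nu=\gamma^3m$, so that $0\preceq\nu R_{k,t}\preceq\gamma I$. Since $e^{-x}\le1-\kappa x$ on $[0,\gamma]$, and $\log y\le y-1$,

$$\log\mathbb E[e^{-\nu R_{k,t}}\mid Y]\preceq-\kappa\nu\,\mathbb E[R_{k,t}\mid Y].$$

Apply Theorem 2.2 to the summands one at a time and use monotonicity of the trace exponential. This gives $\mathbb E[\operatorname{tr}e^{\nu(\kappa D_t-R_t)}\mid Y]\le N$. Therefore $\mathbb E[e^{\nu\xi_t}\mid Y]\le N+1$, and

$$\mathbb E[\xi_t\mid Y]\le\log(N+1)/\nu. \tag{4}$$

**Step 3: comparison with a Gaussian.** Take a fresh $N$-dimensional Brownian motion $W'$ and put

$$Z'_t=\int_0^t\sqrt{\rho(s)\xi_s}\,dW'_s.$$

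For $a>0$, define

$$\psi(t,x)=\mathbb E_\zeta\Big\|x+\Big(aI+\kappa\int_t^\infty\rho(s)D_s\,ds\Big)^{1/2}\zeta\Big\|.$$

This function is convex and smooth in $x$, with bounded gradient and Hessian. It satisfies $\partial_t\psi=-\frac12\kappa\rho(t)\operatorname{tr}(D_t\nabla^2\psi)$. By Itô's formula, the drift of $\psi(t,Z_t+Z'_t)$ is

$$\tfrac12\operatorname{tr}\big[\big(\Gamma_t+\rho(t)\xi_tI-\kappa\rho(t)D_t\big)\nabla^2\psi\big],$$

which is nonnegative by (3). The stochastic integral is a true martingale, because $\nabla\psi$ is bounded and $Z+Z'$ is bounded in $L^2$.

Take expectations, let $t\to\infty$, and then let $a\to0$. With $D=\int\rho(t)D_t\,dt$, we obtain

$$\mathbb E[\|Z_\infty+Z'_\infty\|\mid Y]\ge\mathbb E_\zeta\|Z_0+(\kappa D)^{1/2}\zeta\|\ge\sqrt\kappa\,\ell(D).$$

The last inequality uses the symmetry of $\zeta$ and the triangle inequality.

Given everything except $W'$, the vector $Z'_\infty$ is centered Gaussian with covariance $(\int\rho(t)\xi_t\,dt)I$. So (4) and Jensen's inequality give

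$$\mathbb E[\|Z_\infty\|\mid Y]\ge\sqrt\kappa\,\ell(D)-\sqrt{\log(N+1)/\nu}\ \ell(I). \tag{5}$$

**Step 4: averaging over $Y$.** Define

$$\Phi_Y=\int\rho(t)\sum_kM_k\,\mathbb E[F_{k,t}\mid Y]\,M_k^\top\,dt,\qquad E_{k,t}=M_kF_{k,t}-\Phi_YM_k.$$

Expanding the product and using (2) gives

$$0\preceq\int\rho(t)\sum_k\mathbb E[E_{k,t}E_{k,t}^\top\mid Y]\,dt=D-\Phi_Y^2.$$

Thus $\ell(D)\ge\mathbb E_\zeta\|\Phi_Y\zeta\|$. Since $\mathbb E\Phi_Y=\Phi$, Jensen's inequality yields $\mathbb E\,\ell(D)\ge\mathbb E\|\Phi\zeta\|$.

Finally, $(\Phi+aI)^2\succeq4a\Phi$ for every $a\ge0$. Hence

$$2\sqrt a\,\ell(\Phi)\le\mathbb E\|(\Phi+aI)\zeta\|\le\mathbb E\|\Phi\zeta\|+a\,\ell(I).$$

Choosing $\sqrt a=\ell(\Phi)/\ell(I)$ gives $\mathbb E\|\Phi\zeta\|\ge\ell(\Phi)^2/\ell(I)$. Taking expectations in (5) completes the proof. ∎

## Appendix B. Proofs of Theorems 3.2 and 3.3

### B.1. A common reduction

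Choose feasible $\Sigma_k$ such that $V=\sum_kB_k\Sigma_kB_k^\top$ has $\ell(V)$ arbitrarily close to $\mathsf G$. We may assume that $B_k\Sigma_kB_k^\top\preceq V/m$ for all $k$. In case 1 of Definition 2.3, average the $\Sigma_k$ within each block, which preserves both $V$ and feasibility. In case 2, take $\Sigma_k=I$.

The $\Sigma_k$ are invertible because $\mathcal S$ spans $\mathbb R^d$, and $V$ is invertible because the statistic is surjective. The matrices $M_k=V^{-1/2}B_k\Sigma_k^{1/2}$ satisfy (2).

For parameters $s,\omega>0$, draw independent $X_k\sim\mathcal N(0,I/\omega)$ and run the scheme on $g_k=s\Sigma_k^{1/2}X_k$. Given $Y_{<k}$, the pair $(X_k,Y_k)$ is independent of $X_{<k}$. Therefore

$$\mathcal L(X_{\le k}\mid Y_{\le k})=\mathcal L(X_{<k}\mid Y_{<k})\otimes\mathcal L(X_k\mid Y_{\le k}).$$

By induction, the $X_k$ are independent given $Y$.

In each of the two proofs we will find $b>0$, not depending on the choice of the $\Sigma_k$, such that

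$$\bar F_k\succeq b\,uu^\top\quad\text{for all $k$ and all }u=\Sigma_k^{-1/2}v,\ v\in\mathcal S. \tag{6}$$

The matrices $\Sigma_k^{1/2}\bar F_k\Sigma_k^{1/2}/b$ are then feasible. By the definition of $\mathsf G$, this gives $\ell(V^{1/2}\Phi V^{1/2})\ge\sqrt b\,\mathsf G$.

Apply Theorem 3.1 to the norm $x\mapsto\|V^{1/2}x\|$. The worst-case error is at least the average error under our prior. Letting $\ell(V)\to\mathsf G$, we conclude that

$$\sqrt r\ \mathsf{Err}\ge s\left(b\sqrt{1-\frac\gamma2}-\sqrt{\frac{\log(N+1)}{\gamma^3mr}}\right)\mathsf G. \tag{7}$$

To prove (6), fix $k$, $t$ and $u\ne0$. Feasibility gives $|u|\le1$. The function $f$ is operator monotone, since matrix inversion reverses the semidefinite order. Hence, for $a\ge0$,

$$A_{k,t}\succeq a\,uu^\top\quad\Longrightarrow\quad F_{k,t}\succeq f\big((1+t)a\big)\,uu^\top. \tag{8}$$

Put $O=(Y,\Theta_{k,t})$. Let $\mu$ be the law of $X_k$ given $O$, and let $\mu^y$ be its translate by a vector $y$. Let $\pi$ be the prior of $X_k$, and let $J(x)$ be the law of $O$ when $X_k$ is set to $x$. Then

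$$(X_k,O)\sim\pi(dx)\,J(x),\qquad (X_k+y,O)\sim\pi^y(dx)\,J(x-y). \tag{9}$$

These two laws have the same $O$-marginal. Their total variation distance is therefore $\mathbb E\,\mathsf{TV}(\mu^y,\mu)$, and the $\chi^2$ divergence of the second from the first is $\mathbb E\,\chi^2(\mu^y\|\mu)$. Changing $x$ in $J(x)$ changes only the input of $K_k$ and the mean of $\Theta_{k,t}$. The later iterations are post-processing.

### B.2. Proof of Theorem 3.2

Take $s=\lfloor1/(4\theta)\rfloor\ge1/(8\theta)$, $\omega=1/16$, $\gamma=1$ and $y=u$. This shift changes $g_k$ by $sv$, which costs at most $s\theta\le1/4$ in total variation. Gaussians with identity covariance and means at distance $x$ have total variation distance at most $x/\sqrt{2\pi}$. For $t\le1$, (9) therefore gives

$$\mathbb E\,\mathsf{TV}(\mu^u,\mu)\le\sqrt{\frac{\omega}{2\pi}}+\frac14+\sqrt{\frac{t}{2\pi}}\le\frac34.$$

Put $o=1-\mathsf{TV}(\mu^u,\mu)$, so that $\mathbb Eo\ge1/4$. Given $O$, a maximal coupling provides $X',X''\sim\mu$ with $X'-X''=u$ with probability $o$. For every vector $w$,

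$$o\,\langle w,u\rangle^2\le\mathbb E[\langle w,X'-X''\rangle^2\mid O]\le4\,w^\top A_{k,t}w.$$

By (8), $F_{k,t}\succeq f(o/4)\,uu^\top\succeq(o/5)\,uu^\top$. Since $\int_0^1\rho=1/2$, condition (6) holds with $b=1/40$.

Now take $r=\lceil120^2\log(N+1)/m\rceil$ in (7). The bracket is at least $1/60-1/120$, and $\sqrt r\le120\Lambda$. The theorem follows. ∎

### B.3. Proof of Theorem 3.3

Take $s=\sigma$, $r=1$ and $\gamma=(\log(N+1)/m)^{1/5}$. We may assume $\gamma\le1$, since otherwise the claimed bound is negative. Take $y=u/\sigma$, which changes $g_k$ by $v$.

Apply Rényi composition to (9). The prior, the kernel $K_k$ and the Gaussian observation contribute at most $\omega/\sigma^2$, $1/\sigma^2$ and $t/\sigma^2$ to $\mathsf D_2$. Thus $\chi:=\chi^2(\mu^y\|\mu)$ satisfies

$$\mathbb E\chi\le e^{(1+t+\omega)/\sigma^2}-1.$$

For every vector $w$, the Cauchy–Schwarz inequality gives

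$$\langle w,y\rangle^2=\Big(\int\langle w,x-a_{k,t}\rangle\Big(\frac{d\mu^y}{d\mu}-1\Big)d\mu\Big)^2\le\chi\cdot w^\top A_{k,t}w.$$

Hence $A_{k,t}\succeq uu^\top/(\sigma^2\chi)$. By (8) and Jensen's inequality,

$$\mathbb EF_{k,t}\succeq\Big(\gamma+\frac{\sigma^2\,(e^{(1+t+\omega)/\sigma^2}-1)}{1+t}\Big)^{-1}uu^\top.$$

Let $b$ be the integral of this coefficient against $\rho$, so that (6) holds. Now let $\omega\to0$. With $x=(1+t)/\sigma^2$, the coefficient increases to

$$\Big(\gamma+\frac{e^x-1}{x}\Big)^{-1}\ge(1-\gamma)\frac{x}{e^x-1}\ge(1-\gamma)\Big(1-\frac x2\Big)_+.$$

So the limit of $b$ is at least

$$(1-\gamma)\int_1^{2\sigma^2}\Big(1-\frac{z}{2\sigma^2}\Big)\frac{dz}{z^2}=(1-\gamma)\Big(1-\frac{\log(2e\sigma^2)}{2\sigma^2}\Big).$$

In (7), the subtracted term equals $\gamma$, and $\sqrt{1-\gamma/2}\ge1-\gamma/2$. The three losses involving $\gamma$ total at most $3\gamma$. ∎

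## Appendix C. Proofs of Corollary 3.1 and Remark 3.1

**Corollary 3.1.** Let $P,Q$ be as in (1), and put $t=\mathsf{TV}(P,Q)$. We show that $t\le C\epsilon/\sqrt{TL}$. Since $t=q\,\mathsf{TV}(K_k(g+v,h),K_k(g,h))$, Theorem 3.2 then applies with $\theta=O(1/\sigma_*)$.

Choose an event $E$ with $P(E)-Q(E)=t$. Map each observation to a random sign with conditional mean $\mathbf 1_E-Q(E)$. This produces $T$ independent signs, with mean $t$ under $P^{\otimes T}$ and mean zero under $Q^{\otimes T}$. The two sign sequences are still $(\epsilon,\delta)$-indistinguishable.

First test whether the sum of the signs is at least $tT/2$. Hoeffding's inequality gives $1-\delta\le(1+e^\epsilon)e^{-t^2T/8}$. Hence $t^2T/8\le\epsilon+\log4\le2L$.

Next put $j=\lfloor L/2\rfloor\in[L/4,L/2]$, and let $n$ be the largest odd integer not exceeding $T/j$. Then $2T/(3L)\le n\le4T/L$, so $t\sqrt n\le8$. Let $a(t)$ be the mean of the majority of $n$ independent signs of mean $t$. This function is increasing and vanishes at zero. For $t\le n^{-1/2}$,

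$$a'(t)=n\binom{n-1}{(n-1)/2}\Big(\frac{1-t^2}{4}\Big)^{(n-1)/2}\ge\frac{\sqrt n}{3}.$$

Thus $a(t)\ge\frac13\min\{1,t\sqrt n\}\ge t\sqrt n/24$.

Consider the event that $j$ disjoint blocks of $n$ signs all have positive majority. Its two probabilities are $((1+a(t))/2)^j$ and $2^{-j}$. Therefore

$$(1+a(t))^j\le e^\epsilon+2^j\delta\le e^\epsilon+\sqrt\delta\le e^{2\epsilon}.$$

It follows that $a(t)\le2\log(1+a(t))\le16\epsilon/L$. Hence $t\le384\,\epsilon/(L\sqrt n)\le C\epsilon/\sqrt{TL}$. ∎

**Remark 3.1.** For $x>0$, the Cauchy–Schwarz inequality gives

$$x^\alpha+x^{1-\alpha}-1-x=(x-1)^2\sum_{i=0}^{\alpha-1}x^i\sum_{j=1}^{\alpha-1}x^{-j}\ge(\alpha-1)^2(x-1)^2.$$

Substitute $x=dQ/dP$ and integrate against $P$. This yields $(\alpha-1)^2\chi^2(Q\|P)\le2(e^{(\alpha-1)\epsilon_0}-1)$. The claim follows from $\chi^2(Q\|P)=q^2\chi^2(K_k(g+v,h)\|P)$ and $\mathsf D_2\le\chi^2$. ∎

## Appendix D. Proofs for Section 4

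**Lemma 4.1.** The location family of $p^{\otimes d}$ is differentiable in quadratic mean, with Fisher information matrix $I$ [10, Lemma 7.6]. After rescaling, a gradient $v$ shifts it by $\mu v/\sqrt T$. Let $v_T\to v$, and let $P_T,Q_T$ be the unshifted and shifted $T$-fold products. By local asymptotic normality [10, Theorem 7.2], $\log(dQ_T/dP_T)$ converges in law under $P_T$ to $\mathcal N(-\mu^2|v|^2/2,\ \mu^2|v|^2)$.

We have

$$\sup_E\big(P_T(E)-e^\epsilon Q_T(E)\big)=\mathbb E_{P_T}\big(1-e^\epsilon\,dQ_T/dP_T\big)_+.$$

The integrand is a bounded continuous function of the likelihood ratio. So this quantity converges to its value for a Gaussian shift of size $\mu|v|$, which is strictly increasing in the shift. The opposite direction follows by replacing $v_T$ with $-v_T$. Compactness of $\mathcal S$ makes the convergence uniform in $v$, which proves both claims. ∎

**Theorem 4.1.** The Rényi conversion [3] shows that $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ are $(\mu^2/2+\mu\sqrt{2L},\ \delta)$-indistinguishable. Since $\epsilon\le L$, it follows that $\mu_0>\epsilon/(2\sqrt L)$. By Lemma 4.1, any fixed normalized noise multiplied by $2\sigma_*$ is certified for large $T$.

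For the window statistic, $\mathsf G=\sqrt m\,\mathbb E\|\zeta\|_\infty\ge c\sqrt{m\log(N+1)}$. If $m\ge\log(N+1)$, then $\Lambda\le2$ and Gaussian noise suffices.

Otherwise take $p(x)\propto(1-x^2/12)_+^4$. Its square root is continuously differentiable, and its Fisher information is

$$\frac{64}{12}\cdot\frac{\int_{-1}^1x^2(1-x^2)^2\,dx}{\int_{-1}^1(1-x^2)^4\,dx}=\frac{64}{12}\cdot\frac{16/105}{256/315}=1.$$

The estimate $Y_1+\dots+Y_m$ always has $\ell_\infty$ error at most $2\sqrt{12}\,\sigma_*m\le C\sigma_*\mathsf G/\Lambda$. ∎

**Theorem 4.2.** Let $\mathcal I(\lambda)$ be the Fisher information of $\zeta_1+\lambda U$. The normalized noise is $\sqrt{\mathcal I(\lambda)}\,(\zeta_1+\lambda U)$. We first show that

$$\frac{c}{1+\lambda}\le\mathcal I(\lambda)\le\frac{C}{1+\lambda}. \tag{10}$$

For $\lambda\le2$, use $(1+\lambda^2/12)^{-1}\le\mathcal I(\lambda)\le1$. These are the Cramér–Rao inequality and monotonicity under convolution. For $\lambda\ge2$, let $\varphi$ be the standard normal density. By symmetry,

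$$\mathcal I(\lambda)=\frac2\lambda\int_{-\lambda/2}^\infty\frac{(\varphi(y)-\varphi(y+\lambda))^2}{\Pr(y\le\zeta_1\le y+\lambda)}\,dy.$$

The integrand is at most the integrable function $\varphi(y)^2/\varphi(|y|+1)$. On $[0,1]$ it is at least $(\varphi(1)-\varphi(2))^2$. This proves (10).

Let the $U_k$ be independent and uniform on $[-\frac12,\frac12]^d$, and put $V=\sum_kB_kB_k^\top$. Apply Theorem 3.1 with $X_k=U_k$, $M_k=V^{-1/2}B_k$, constant $Y$, $z=0$, $\gamma=1$ and the norm $\|V^{1/2}\cdot\|$.

Each $A_{k,t}$ is diagonal, with positive identically distributed entries whose law does not depend on $d$. Hence $\Phi=b_0I$ for a universal $b_0>0$. Taking $r=\lceil8\log(N+1)/(b_0^2m)\rceil$ gives

$$\mathbb E\Big\|\sum_kB_kU_k\Big\|\ge c\,\mathsf G/\Lambda.$$

The Gaussian and uniform parts of the noise are independent and centered. By Jensen's inequality and (10),

$$\mathbb E\Big\|\sum_kB_k\Delta_k^\lambda\Big\|\ge\frac{c\,\max\{1,\lambda/\Lambda\}}{\sqrt{1+\lambda}}\ \mathsf G\ge\frac{c\,\mathsf G}{\sqrt{2\Lambda}}.$$

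This is the upper bound on the gain.

For the window statistic, boundedness and Hoeffding's inequality give

$$\mathbb E\|U_1+\dots+U_m\|_\infty\le C\min\{m,\sqrt{m\log(N+1)}\}\le C\,\mathsf G/\Lambda.$$

At $\lambda=\Lambda$, the triangle inequality and (10) therefore bound $\mathbb E\|\sum_kB_k\Delta_k^\lambda\|$ by $C\,\mathsf G/\sqrt\Lambda$. ∎
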